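# A Sharp Sample-Size Threshold for Greedy Geometric Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy geometric sampling algorithm of Cosentino, Oberhauser and Abate reduces a measure on $N$ points of $\mathbb R^n$ to $n+1$ atoms. It is designed for $N\gg n$, and we ask how large $N$ has to be. For $N=e^{\alpha\sqrt n}$ uniform points on the sphere we prove a phase transition at an explicit constant $\alpha_c\approx0.63$. Above it, the algorithm stops after $n-(\alpha-\alpha_c^2/\alpha+o(1))\sqrt n$ iterations. Below it, the number of iterations exceeds every polynomial in $n$, with or without resets.

## 1 Introduction

Reducing a centred discrete measure amounts to finding, among $N$ points of $\mathbb R^n$, a set of $n+1$ whose convex hull contains the origin. Greedy geometric sampling [1, Algorithm 2] keeps a basis of $n$ points and replaces them one at a time, until the negative cone of the basis contains a data point. In experiments it is fast when $N\gg n$. We ask what this condition has to mean in high dimension.

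The answer involves one constant. Let $\Phi$ be the normal distribution function and put $\ell(v)=-\mathbb E\log\Phi(h+v)$ with $h\sim N(0,1)$. This function is decreasing, has Gaussian decay, and satisfies $\ell(0)=1$. For real $u$ let $\theta(u)$ be the unique positive solution of $\theta^2/2=\ell(u+\theta)$. It is continuous and decreasing in $u$. Set
$$\kappa=\int_0^\infty\theta(u)\,du,\qquad \alpha_c=\tfrac12\sqrt\kappa .$$
Numerical quadrature gives $\kappa\approx1.61$ and $\alpha_c\approx0.63$.

**Theorem 1.** *Fix $\alpha>0$. Run greedy geometric sampling on $N=\lceil e^{\alpha\sqrt n}\rceil$ independent uniform points of $S^{n-1}$, and let $\tau$ be the number of replacements it makes.*

1. *If $\alpha>\alpha_c$, then $(n-\tau)/\sqrt n\to\alpha-\alpha_c^2/\alpha$ in probability.*
2. *If $\alpha<\alpha_c$, then $\mathbb P(\tau\le n^D)\le n^{-D}$ for every fixed $D$ and all large $n$.*

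**Related work.** Deterministic reduction algorithms with polynomial cost are given in [2, 3, 4]. For the greedy algorithm, [1] bounds $\tau$ when $n=2$, and we know of no analysis in higher dimension. A solution exists with high probability once $N\ge(2+\varepsilon)n$ [5]; see [6] for general distributions.

The greedy update is a form of herding [7], and hence of the Frank–Wolfe method [8]. That literature bounds the norm of the sum of the chosen points. For Gaussian samples with $N$ proportional to $n$, Harks and Prochno [9] recently found its sharp order. Exact termination depends instead on the solid angle spanned by the last $n$ points.

Expected solid angles of Gaussian images of cones are computed in [10], and further distributional results appear in [11]. We need typical values. The formula we use for them is of the replica-symmetric kind introduced by Gardner [12]. Its proof borrows the use of the Brascamp–Lieb inequality [13] from Shcherbina and Tirozzi [14], Wishart integration by parts from Haff [15], and a moment argument in the style of Chatterjee [16].

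**Contribution.** Theorem 1 locates the threshold and gives the running time above it to second order. It treats the algorithm as published, including its reuse of one data set and its deletion step. Sampling bases at random has its threshold at $N=e^{(1+o(1))n}$, so the greedy rule lowers $\log N$ from order $n$ to order $\sqrt n$. It can still stall on a superpolynomial sample.

**Outline.** Section 2 states the solid-angle formula and applies it to random bases. Section 3 describes the greedy bases and their solid angles. The proofs are in the Appendix.

## 2 Typical cones and the naive algorithm

**Background.** We write $C(B)$ for the cone generated by $B$, and $C^-(B)=-C(B)$. The standard Gaussian measure is $\gamma$, so the $\gamma$-measure of a cone is its solid angle. The letters $h,z,g$, without indices, denote independent standard Gaussian vectors.

An event holds *w.h.p.* if its probability tends to one. It holds *w.o.p.* if its failure probability is smaller than every fixed negative power of the dimension. The notation $\tilde O$ hides powers of the logarithm of the dimension, and $c$ denotes positive constants.

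**Gaussian images of cones.** For a closed convex cone $K\subset\mathbb R^M$ put
$$\Lambda(K)=-\mathbb E\log\gamma(K-h).$$
Fix a constant $c_0$. Call $K$ *regular* if it contains a ball of radius $M^{-c_0}$ centred at a unit vector, and $\mathbb E\operatorname{dist}(h,K)\ge\sqrt M/\log^{c_0}M$.

**Theorem 2.** *Let $K$ be regular and let $G$ be an $(M-j)\times M$ standard Gaussian matrix, with $0\le j\le\log^{c_0}M$. Then w.o.p., uniformly in $K$,*
$$\log\gamma(GK)=-\Lambda(K)+O(M^{0.95})\qquad\text{and}\qquad K\cap\ker G=\{0\}.$$

**Application to random bases.** The orthant in $\mathbb R^n$ is regular and has $\Lambda=n\ell(0)=n$. So a random basis has solid angle $e^{-n+o(n)}$ w.o.p., although the mean is $2^{-n}$. Given the basis, the other data points are independent and uniform. This proves the following.

**Corollary 1.** *Let $N=\lceil e^{\alpha n}\rceil$. If $\alpha>1$, the naive algorithm [1, Algorithm 1] succeeds at its first trial w.h.p. If $0<\alpha<1$, then for every $D$ its first $n^D$ trials fail w.o.p.*

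The bound in [1, Proposition 2] would give success for every $\alpha>\log2$, so it cannot hold as stated. Its proof treats the events that different points miss the cone as independent. They are independent only given the cone.

## 3 The greedy algorithm

**The algorithm.** Let $z_1,\dots,z_n$ be the random initial basis. *Sweep* $p\ge0$ consists of the indices $pn+1,\dots,pn+n$. For $i>n$ let $S_i$ be the set of earlier indices in the sweep of $i$, except that $S_i=\{i-n+1,\dots,i-1\}$ when $i$ starts a sweep. Put $s_i=\sum_{j\in S_i}z_j$.

At time $T=0,1,\dots$ the basis is $B_T=\{z_{T+1},\dots,z_{T+n}\}$, and the algorithm proceeds as follows.

1. If $C^-(B_T)$ contains a remaining data point, stop with $\tau=T$.
2. Delete the data points in the interior of $C(B_T)$.
3. For $i=T+n+1$, let $z_i$ maximize $|\langle x,s_i\rangle-1|$ over the remaining points $x\notin B_T$.

We first study the *free run*. It never stops or deletes, and it takes for $z_i$ the minimizer of $\langle x,s_i\rangle$ among the points not yet chosen. Appendix D transfers the conclusions to the algorithm.

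From now on $N=\lceil e^{\alpha\sqrt n}\rceil$ and
$$\rho=\sqrt{\frac{2\log N}n},\qquad\lambda=2\rho^2\sim\frac{4\alpha}{\sqrt n},\qquad k=\lceil\log^5n\rceil,\qquad m=\lceil\sqrt n\log^2n\rceil .$$

**Motivation.** The following heuristic guides the proof. The point $z_i$ has component about $-\rho$ along $s_i$ and otherwise looks Gaussian. The norm $|s_i|$ settles at $1/(2\rho)$, so $z_i\approx g_i/\sqrt n-\lambda s_i$ with independent Gaussian $g_i$. A vector $\sum\xi_ig_i$ then lies in the cone of the $z_i$ when
$$\xi_j+\lambda\sum_{i>j}\xi_i\ge0\quad\text{for all }j.$$
Read backwards in time, this constrains a walk, and the constraint relaxes as the walk climbs. Climbing at height $u/\lambda$ adds $\theta(u)$ to $\Lambda$ per unit of height, for a total of $\kappa/\lambda$. Each initial point still in the basis adds $1$. The algorithm should stop when the total falls to $\log N$.

**A Gaussian representation.** Consecutive steps search strongly overlapping spherical caps, so the approximation above needs correction terms. Let $R_i$ consist of the last $\min(k,|S_i|-1)$ elements of $S_i$, together with $i-n$ if $i$ starts a sweep. As an exception, $R_{n+1}=\emptyset$. Call $i$ *settled* if $i>n+1$ and $|S_i|\ge m$.

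**Proposition 1.** *Fix $D$. On an enlarged probability space there are standard Gaussian vectors $g_i$, each independent of $(z_j,g_j)_{j<i}$, such that w.o.p. the free run satisfies, for all $i\le n^D$,*
$$\frac{g_i}{\sqrt n}=d_iz_i+\lambda_is_i+\sum_{j\in R_i}\beta_{ij}z_j. \tag{1}$$
*For $i\le n$ only the first term is present. Both $d_i-1$ and $\beta_{ij}$ are $\tilde O(n^{-1/2})$. Moreover $|\lambda_i|\le2\rho/|s_i|$, $|s_i|^2\ge c\min(|S_i|,\sqrt n)$ and $|s_{n+1}|\asymp\sqrt n$. For settled $i$,*
$$\lambda_i=\lambda+\frac{\nu_i}{\sqrt n\,|s_i|}+\tilde O(n^{-1})=\lambda+\tilde O(n^{-3/4}). \tag{2}$$
*The $\nu_i$ are independent $N(0,1)$ variables. They are independent of the data and of all the numbers $d_i$, $\beta_{ij}$ and $\lambda_i-\nu_i/(\sqrt n|s_i|)$.*

**Solid angles along the run.** Put $\Omega_T=\gamma(C(B_T))$ and $q=\max(n-T,0)$.

**Proposition 2.** *The free run has the following properties.*

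1. *For fixed $D$, w.o.p. $-\log\Omega_T\ge\min\{q+\kappa/\lambda,\ m\}-o(\sqrt n)$ for all $T\le n^D$.*
2. *If $q=\lfloor b\sqrt n\rfloor$ with $b>0$ fixed, then w.h.p. $-\log\Omega_T\le q+\kappa/\lambda+o(\sqrt n)$.*

Since $\kappa/\lambda\sim\alpha_c^2\sqrt n/\alpha$, the equation $\log N=q+\kappa/\lambda$ gives the constants in Theorem 1.

**Las Vegas resets.** A restart on the full data set from a fresh random basis has the same law as the first run. By part 2 of Theorem 1 and a union bound, no reset schedule makes the number of iterations polynomial when $\alpha<\alpha_c$.

## 4 Summary

On spherical data, greedy geometric sampling has a sharp threshold at $\log N=\frac12\sqrt{\kappa n}$. On one side it finishes within one sweep, and on the other it needs superpolynomially many. The result is asymptotic, so it is consistent with the good performance reported in [1] in moderate dimension. It concerns the scale $\log N\asymp\sqrt n$. We have not treated the critical value $\alpha=\alpha_c$ or samples of polynomial size.

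## Appendix A. Proof of Theorem 2

The notation of this appendix is local. Until its last paragraph, $G$ is square. We use Gaussian concentration and two standard facts about Gaussian matrices. The singular values of an $M\times r$ matrix lie in $\sqrt M\pm(\sqrt r+x)$ with probability at least $1-2e^{-x^2/2}$. Also $\mathbb P(\|G^{-1}\|>x\sqrt M)=O(1/x)$.

**Derivatives.** For positive definite $\Sigma$ let
$$f(\Sigma,x)=\log\mathbb P(x+\Sigma^{1/2}z\in K),\qquad v=\nabla_xf,\qquad H=-\nabla_x^2f .$$
Write $|u|_\Sigma=|\Sigma^{-1/2}u|$ for vectors and $\|S\|_\Sigma=\|\Sigma^{-1/2}S\Sigma^{-1/2}\|_F$ for symmetric matrices. Let $y$ be $\Sigma^{-1/2}z$ conditioned on the event above. Then
$$f(\Sigma,x+u)=f(\Sigma,x)+\log\mathbb Ee^{u\cdot y}-\tfrac12|u|_\Sigma^2 .$$
So $v=\mathbb Ey$, $H=\Sigma^{-1}-\operatorname{Cov}y$, and the higher derivatives are cumulants of $y$.

As $K$ is convex, the Brascamp–Lieb inequality gives $\operatorname{Var}\psi(y)\le\mathbb E|\nabla\psi(y)|_\Sigma^2$. Hence $\operatorname{Var}(u\cdot y)\le|u|_\Sigma^2$ and $\operatorname{Var}((y-v)^\top S(y-v))\le4\|S\|_\Sigma^2$. Therefore
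$$0\preceq H\preceq\Sigma^{-1},\quad|\nabla^3f[S,u]|\le2\|S\|_\Sigma|u|_\Sigma,\quad|\nabla^4f[S,S']|\le6\|S\|_\Sigma\|S'\|_\Sigma,\quad v^\top\Sigma v\le2|f|. \tag{A1}$$
The last bound follows from Jensen's inequality at $u=\Sigma v$, since $f\le0$.

Let $\partial_S$ differentiate in $\Sigma$ in the direction $S$. The heat equation gives $\partial_Sf=\frac12(v^\top Sv-\operatorname{tr}SH)$, and so
$$\begin{aligned}u\cdot\partial_Sv&=\tfrac12\nabla^3f[S,u]-u^\top HSv,\\ \operatorname{tr}(S'\partial_SH)&=-\tfrac12\nabla^4f[S,S']-\nabla^3f[S',Sv]-\operatorname{tr}(S'HSH).\end{aligned}\tag{A2}$$

Put $F=f(I,\cdot)$ and $\varphi=\sqrt{-2F}$. By (A1), $F$ is concave and $\varphi$ is 1-Lipschitz. A separating half-space shows that $\varphi\ge\operatorname{dist}(\cdot,K)$. The ball inside $K$ gives $|F(x)|=O(M\log M+|x|^2)$. Thus $\Lambda=O(M\log M)$, and w.o.p.
$$F(h)=-\Lambda+\tilde O(\sqrt M).\tag{A3}$$

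**Shifts in a random subspace.** Let $E$ be a uniformly random subspace of dimension $j\le M^{0.9}$, independent of $h$. We claim that w.o.p., for all $y\in E$,
$$\operatorname{dist}(y,K)\ge\frac{|y|}{\tilde O(1)},\quad\operatorname{dist}(h+y,K)\ge\frac{\sqrt M}{\tilde O(1)},\quad\varphi(h+y)\ge\sqrt{2\Lambda}-\tilde O(\sqrt{j+1}).\tag{A4}$$

Let $Z$ be a Gaussian matrix whose first column is $h$ and whose other $j$ columns span $E$. Every $h+y$ equals $Zu$ for some $|u|\ge1$. Put $r_0=\log^{c_0+1}M$. By concentration and a $1/M$-net, $\operatorname{dist}(Zu,K)$ and $\varphi(Zu)$ are within $\tilde O(\sqrt{j+1})$ of their means for all $|u|\le r_0$. By homogeneity of the distance, this gives the first two bounds, and the third when $|u|\ge r_0$.

For $r=|u|\in[1,r_0]$, note that $r\mapsto\mathbb EF(rh)$ is even and concave. So $\mathbb E\varphi(rh)^2\ge2\Lambda$, and $\mathbb E\varphi(rh)\ge\sqrt{2\Lambda}-r$. This proves (A4).

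**An interpolation.** Put $D=t(G^\top G)^{-1}$, $\Sigma=I+D$ and $f_t=f(\Sigma,h)$. Then
$$e^{f_t}=\mathbb P_{z,g}(h+z+\sqrt t\,G^{-1}g\in K)\longrightarrow\gamma(GK)\qquad(t\to\infty).$$
Comparing Gaussian densities gives
$$0\ge f_t\ge F(h)-\tfrac12\log\det\Sigma .\tag{A5}$$
In particular $\|f_t\|_p=O(M\log(Mt))$ for $t\ge1$ and fixed $p$.

We start at $t_0=M^{4/7}$. Let $E$ be spanned by the top $j=\lceil M^{6/7}\rceil$ eigenvectors of $D$. By interlacing, the remaining singular values of $G$ are w.o.p. at least $j/(4\sqrt M)$. Hence $D\preceq16M^{-1/7}I$ on $E^\perp$, and $\log\det\Sigma=\tilde O(M^{6/7})$. With (A3) and (A5), this bounds $f_{t_0}$ from below.

For the upper bound write $e^{f_{t_0}}=\mathbb E_ge^{F(h+D^{1/2}g)}$. The event $|g|>\sqrt M\log M$ has probability much smaller than $e^{-\Lambda}$. Off this event, $D^{1/2}g$ is within $\tilde O(M^{3/7})$ of $E$, and (A4) applies. So w.o.p.
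$$f_{t_0}=-\Lambda+\tilde O(M^{13/14}).\tag{A6}$$

**Three approximate identities.** Put
$$a=\operatorname{tr}DH,\qquad b=v^\top Dv,\qquad A=\operatorname{tr}H,\qquad B=|v|^2 .$$
Then $t\,\partial_tf_t=(b-a)/2$. Define
$$e_1=a^2-tA,\qquad e_2=2ab-tB,\qquad e_3=b-a+B-2A .$$
These satisfy
$$(b-a)(t+2a)=te_3+e_2-2e_1 .\tag{A7}$$
We show that the $e_i$ are small for $t_0\le t\le M^{10}$. Write $X\lesssim Y$ if $\|X\|_p=\tilde O(Y)$ for every fixed $p$. By (A1), $a,b,A,B\lesssim M$.

The matrix $W=G^\top G$ has density proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$. Let $\omega$ be a polynomial in $a,b,A,B$, and let $Q$ be $H$ or $vv^\top$. Integration by parts along the vector field $Q$, expressed in the variable $D=tW^{-1}$, gives
$$\mathbb E\big[\omega\,(t\operatorname{tr}Q+\operatorname{tr}DQ+2\mathcal DQ)\big]=-2\,\mathbb E\,\partial_{DQD}\,\omega,\qquad\mathcal DQ=\sum_S\operatorname{tr}(S\,\partial_{DSD}Q).\tag{A8}$$
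Here $S$ runs over an orthonormal basis of the symmetric matrices. To justify this, insert a smooth cutoff $\chi((\operatorname{tr}W-\log\det W)/R)$. Its derivative along $Q$ is $O((\operatorname{tr}Q+\operatorname{tr}DQ/t)/R)$, and all other terms have all moments. So we may let $R\to\infty$.

From (A2) and $\sum_SS_{kl}(DSD)_{ij}=\frac12(D_{ik}D_{jl}+D_{il}D_{jk})$ we get
$$\begin{aligned}2\mathcal DH&=-a^2-\operatorname{tr}(DHDH)-2\nabla^3f[D,Dv]-\nabla^4f[D,D],\\2\mathcal D(vv^\top)&=-2ab-2v^\top DHDv+2\nabla^3f[D,Dv].\end{aligned}$$
By (A1), the factor multiplying $\omega$ in (A8) is therefore $-e_1+r_1$ or $-e_2+r_2$, respectively, with $r_i\lesssim M$. Take $\omega=e_i^{p-1}$ with $p$ even. Hölder's inequality gives
$$\|e_i\|_p=O\big(\|r_i\|_p+\|\partial_{DQD}\,e_i\|_{p/2}^{1/2}\big).$$

For $S=DQD$ we have $\|S\|_\Sigma\lesssim M$ and $|Sv|_\Sigma\lesssim M^{3/2}$. Also $\|I\|_\Sigma$, $\|D\|_\Sigma$, $|v|_\Sigma$ and $|Dv|_\Sigma$ are $\lesssim\sqrt M$. By (A1) and (A2), the derivative $\partial_S$ of each of $a,b,A,B$ is $\lesssim M^2$. Hence
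$$e_1,\ e_2\lesssim M\sqrt{M+t}.$$

Since $K$ is a cone, $f(r^2\Sigma,rx)=f(\Sigma,x)$. Differentiating in $r$ gives
$$b-a+B-A+h\cdot v=0,\tag{A9}$$
so $e_3=-(h\cdot v+A)$. Integration by parts in $h$ yields $\mathbb E[\omega e_3]=-\mathbb E[v\cdot\nabla_x\omega]$. By (A1), the derivatives of $a,b,A,B$ along $v$ are $\lesssim M$. Taking $\omega=e_3^{p-1}$ gives $e_3\lesssim\sqrt M$.

Now (A7) and $a\ge0$ give $b-a\lesssim\sqrt M+M^{3/2}/t$. For $t\ge M^{10}$ use instead (A9) and $\|\Sigma^{-1}\|\le\|G\|^2/t$, which give $\|b-a\|_p=O(M^2t^{-1/2}\log t)$. Integrating against $dt/t$, we obtain
$$\log\gamma(GK)-f_{t_0}\lesssim M^{13/14}.$$
Markov's inequality and (A6) prove the theorem for square $G$.

**Rectangular matrices.** Let $E=\ker G$ and let $\Pi$ project onto $E^\perp$. By (A4), $E\cap K=\{0\}$. Given $E$, the restriction of $G$ to $E^\perp$ is a square Gaussian matrix, and $GK=G\Pi K$. By (A4) the cone $\Pi K$ is w.o.p. regular, with a larger constant. Also
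$$\Lambda(\Pi K)=-\mathbb E_h\log\gamma(K+E-h)\le\Lambda(K).$$

Conversely, suppose that $h+z+y\in K$ with $y\in E$ and $|z|\le M$. Then $|y|\le M^2$ by (A4). Let $y'$ be the nearest point in an $M^{-c_0-2}$-net of this ball of $E$, and let $e$ be the centre of the ball inside $K$. Then $h+z+y'+M^{-2}e\in K$. The net has $M^{O(j)}$ points, so (A4) gives $\gamma(K+E-h)\le\exp(-\Lambda(K)+\tilde O(\sqrt M))$ w.o.p. Thus $\Lambda(\Pi K)=\Lambda(K)+\tilde O(\sqrt M)$ w.o.p., and the square case applies. ∎

## Appendix B. Properties of the free run

All estimates below hold w.o.p. for $n<i\le n^D$, by induction on $i$. Put $\varepsilon=n^{-1/2}\log^2n$, $u_i=s_i/|s_i|$ and $a_i=-\langle z_i,u_i\rangle$. Measures of subsets of the sphere are normalized. A cap $\{\langle x,u\rangle\le-a\}$ has measure at most $e^{-na^2/2}$, and it has measure $e^{-na^2/2+O(\log n)}$ when $a\asymp n^{-1/4}$.

**One step.** Given $z_1,\dots,z_{i-1}$, the unchosen points are independent and uniform on
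$$P_i=\{x\in S^{n-1}:\langle x,u_j\rangle\ge-a_j\text{ for }n<j<i\}.$$
The fraction of $P_i$ removed at step $i$ is the minimum of $N-i+1$ independent uniform variables. It lies between $e^{-\log^2n}/N$ and $\log^2n/N$. Hence
$$S^{n-1}\setminus P_{i+1}\text{ has measure at most }n^{D+1}/N,\qquad a_i=\rho(1+O(\varepsilon)).\tag{B1}$$

The conditional density of $z_i$ has the form $\psi(\langle x,u_i\rangle)\mathbf 1_{P_i}(x)$ with $\psi\le2N$. On a cap, the component orthogonal to $u_i$ has uniform direction. So for any polynomial-size list of unit vectors $e$ determined by $z_1,\dots,z_{i-1}$,
$$|\langle z_i+a_iu_i,e\rangle|\le n^{-1/2}\log n,\qquad\text{and hence}\qquad|\langle z_i,e\rangle|\le2\rho.\tag{B2}$$

**Running sums.** Let $i$ have position $r$ in its sweep, and let $y_i$ be the sum of the first $r$ points of that sweep. Within a sweep, $|y_{i+1}|^2=|y_i|^2+1-2a_{i+1}|y_i|$. For $Y_i=2\rho|y_i|$ this reads
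$$Y_{i+1}^2-1=(Y_i^2-1)\Big(1-\frac{4\rho^2}{1+Y_i}\Big)+O(\rho^2\varepsilon Y_i).$$
Thus $Y_i^2=1-\pi_i+O(\varepsilon)$, where $\pi_i$ decreases along the sweep and $0\le\pi_i\le(1-\rho^2)^{r-1}$. While $Y_i\le1/2$, each step increases $|y_i|^2$ by at least $1/3$. Consequently, for $j\le i$ in one sweep,
$$c\min(r,\sqrt n)\le|y_i|^2\le\frac{1+O(\varepsilon)}{4\rho^2},\qquad|y_j|\le(1+O(\varepsilon))|y_i|,\qquad|y_i|=\frac{1+O(\varepsilon)}{2\rho}\ \text{ if }r\ge m.\tag{B3}$$

If $e$ is a unit vector determined by $z_1,\dots,z_j$, then (B2) gives
$$\langle y_{i+1},e\rangle=(1-a_{i+1}/|y_i|)\langle y_i,e\rangle+O(n^{-1/2}\log n).$$
Hence
$$|\langle y_i,e\rangle|\le(1-\rho^2)^{i-j}|\langle y_j,e\rangle|+O\big(n^{-1/2}\log n\cdot\min(i-j,\sqrt n)\big).\tag{B4}$$
We apply this from the start of the sweep, or from $j=l$ with $e=z_l$, noting that $\langle y_l,z_l\rangle=O(1)$. The result is
$$\langle s_i,z_l\rangle=\tilde O(1)\ \ (l<i),\qquad\langle y_i,e\rangle=\tilde O(\rho)|y_i|\ \ (e\text{ determined before the sweep of }i).\tag{B5}$$
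For $i=n+1$, the first bound and $|s_{n+1}|\asymp\sqrt n$ are standard estimates for independent unit vectors. If $i$ starts a later sweep, then $s_i=y_{i-1}-z_{i-n}$. So every settled $i$ has $|s_i|=(1+\tilde O(n^{-1/2}))/(2\rho)$.

**Old caps are negligible.** Call $j\in(n,i)$ *near* to $i$ if $i-j\le k$ and $S_j,S_i$ lie in the same sweep. We claim that every other such $j$ satisfies
$$|u_i-u_j|^2\ge c\rho^2k.\tag{B6}$$
The vector $u_i$ is within $O(\rho)$ of $u=y_{i-1}/|y_{i-1}|$, so it suffices to prove this for $u$. If $S_j$ lies in an earlier sweep than $S_i$, use (B5). Otherwise put $\Delta=\min(i-j,\sqrt n)>k$. By (B3) and (B4),
$$\langle u,u_j\rangle\le1-c\rho^2\Delta+O\big(\rho^2(\log^2n+\sqrt\Delta\log n)\big).$$
Since $k\ge\log^5n$, this proves (B6).

Let $a_-=\rho(1-O(\varepsilon))$ be the lower bound in (B1). The intersection of the caps $\langle x,u_i\rangle\le-a_-$ and $\langle x,u_j\rangle\le-a_-$ lies in the cap $\langle x,u_i+u_j\rangle\le-2a_-$. By (B6) its measure is at most $N^{-1}e^{-ck}$.

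**Proof of Proposition 1.** For $i\le n$, multiply $z_i$ by an independent chi variable to get $g_i$. For $i>n$ let $V=\operatorname{span}(s_i,\ z_j:j\in R_i)$. This space contains $u_j$ for every near $j$.

Restrict the conditional density of $z_i$ to $\langle x,u_i\rangle\le-a_-$, drop the constraints of $P_i$ that are not near, and renormalize. By the preceding paragraph, this changes the law by a superpolynomially small amount in total variation. The new law is invariant under rotations of $V^\perp$.

Couple the two laws maximally. Under the new law, let $\omega$ be the direction of the component in $V^\perp$, and set
$$g_i=\nu_iu_i+\zeta+\chi\omega .$$
Here $\nu_i\sim N(0,1)$, $\zeta$ is standard Gaussian in $V\cap u_i^\perp$, and $\chi$ is a chi variable with $\dim V^\perp$ degrees of freedom, all drawn afresh. Given the past, $g_i$ is standard Gaussian. If an earlier estimate on the data has failed, take a fresh Gaussian vector instead.

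When the coupling succeeds, (B2) gives
$$\frac{g_i}{\sqrt n}=d_iz_i+\Big(d_ia_i+\frac{\nu_i}{\sqrt n}\Big)u_i+v,\qquad v\in V\cap u_i^\perp .$$
Both $d_i-1$ and $|v|$ are $\tilde O(n^{-1/2})$, and neither $d_i$ nor $v$ depends on the $\nu$'s.

Let $\tilde s=\sum_{j\in S_i\setminus R_i}z_j$. By (B2) and (B5), the unit vectors $\tilde s/|\tilde s|$ and $z_j$, $j\in R_i$, have pairwise inner products $\tilde O(\rho)$. They therefore form a well-conditioned basis of $V$. Since $|\tilde s|\ge c$, we can write $v=\beta s_i+\sum_{j\in R_i}\beta_{ij}z_j$ with all coefficients $\tilde O(n^{-1/2})$. Taking the inner product with $s_i$ and using (B5) gives $\beta=\tilde O(n^{-1/2}|s_i|^{-2})$. So (1) holds with
$$\lambda_i=\frac{d_ia_i+\nu_i/\sqrt n}{|s_i|}+\beta .\tag{B7}$$
The remaining assertions follow from (B1) and the estimates for $|s_i|$. ∎

**Old points are not chosen again.** If $l$ lies in an earlier sweep than $S_i$, then
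$$\langle u_i,z_l\rangle=\tilde O(n^{-1/2}).\tag{B8}$$
To see this, follow $X_j=\langle y_j,z_l\rangle$ through the sweep containing $S_i$. Its initial value is $\tilde O(n^{-1/2})$ by (B2) and (B5). From (1), (B2), (B5) and (B7),
$$X_j=(1-\rho/|y_{j-1}|)X_{j-1}+\langle g_j,z_l\rangle/\sqrt n+\tilde O(n^{-3/4}).$$
The variables $\langle g_j,z_l\rangle$ are independent standard normals. In the solution of this recursion their weights are monotone, lie in $[0,1]$, and are negligible except for the last $m$. With $r'=\min(r,m)$, where $r$ is the position of $j$, summation by parts gives $X_j=\tilde O(\sqrt{r'/n}+r'n^{-3/4})$. Dividing by the lower bound in (B3) proves (B8).

## Appendix C. Proof of Proposition 2

**Model cones.** Let $J=J_0\sqcup J_1$ have size $M$, where $c\sqrt n\le M\le\tilde O(\sqrt n)$, and number $J_1$ as $1,2,\dots$. Define
$$(L\xi)_j=\xi_j\quad(j\in J_0),\qquad(L\xi)_j=\xi_j+\lambda\sum_{i\in J_1,\ i<j}\xi_i\quad(j\in J_1).$$
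Then $\|L\|\le1+\lambda|J_1|=\tilde O(1)$. On $J_1$, the entries of $L^{-1}$ below the diagonal are $-\lambda(1-\lambda)^{j-i-1}$. So $|\xi|_1\le2|L\xi|_1$.

Let $\eta=n^{-1/5}$, and let $\sigma$ be a diagonal sign matrix with at most one entry $-1$. Writing $w_-$ for the negative part of a vector, define the convex cone
$$K_\sigma=\Big\{\xi:\ |(\sigma L\xi)_-|_1-\eta\sum_j(\sigma L\xi)_j\le0\Big\}.$$
The defining function is $2\sqrt M\|L\|$-Lipschitz, and its mean at $h$ is at least $M/\sqrt{2\pi}$. Hence
$$\mathbb E\operatorname{dist}(h,K_\sigma)\ge\frac{\sqrt M}{6\|L\|}.\tag{C1}$$
Since $K_\sigma\supset L^{-1}\sigma\mathbb R_+^J$, this cone is regular.

**Lemma 1.** *We have $\Lambda(K_\sigma)\ge|J_0|-o(\sqrt n)$. If $|J_1|=m$, then $\Lambda(K_\sigma)\ge|J_0|+\kappa/\lambda-o(\sqrt n)$.*

*Proof.* It suffices to bound $\mathbb P_z(\xi\in K_\sigma)$, where $\xi=h+z$, for $h$ in an event that holds w.o.p. We may assume $|h|_\infty\le\log n$. We may also assume that each of the finitely many i.i.d. sequences below has all interval sums within $n^{1/3}$ of their means. The event $|z|>\sqrt M\log n$ is negligible, so we discard it.

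If $\xi\in K_\sigma$, then $(L\xi)_j\ge-n^{-1/10}$ for all but $\tilde O(n^{2/5})$ indices. There are $e^{o(\sqrt n)}$ choices for this exceptional set. Omitting one constraint increases the products below by a factor of at most $e^{\log^2n}$. So the exceptional indices cost a factor $e^{o(\sqrt n)}$ in total.

The constraints on $J_0$ contribute $\prod_{J_0}\Phi(h_j+n^{-1/10})=e^{-|J_0|+o(\sqrt n)}$.

On $J_1$ put $x_j=\lambda\sum_{i<j}\xi_i$, whose steps are $o(1)$. Fix $\delta>0$ and an integer $R$. If $x_j$ never reaches $R\delta$, the constraints force $\xi_j\ge-R\delta-1$. This has probability $e^{-\ell(R\delta+1)m+o(\sqrt n)}$, which is negligible.

Otherwise fix the first passage times of the levels $\delta,2\delta,\dots,R\delta$, in at most $m^R$ ways. On the $r$-th interval between passages, the constraints force $\xi_j\ge-u$ with $u=(r+1)\delta$, and $\sum\xi_j\ge(\delta-o(1))/\lambda$. For $\theta=\theta(u)$,
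$$\log\mathbb E_z\big[e^{\theta\xi_j}\mathbf 1_{\xi_j\ge-u}\big]=\theta h_j+\theta^2/2+\log\Phi(h_j+u+\theta).$$
This has mean zero by the definition of $\theta(u)$. Chernoff's bound shows that $J_1$ contributes at most
$$\exp\Big(-\frac\delta\lambda\sum_{r=1}^R\theta((r+1)\delta)+o(\sqrt n)\Big).$$
Let $R\to\infty$ and then $\delta\to0$. ∎

**Lemma 2.** *Let $U$ be a fixed positive power of $\log n$, and let $|J_0|=O(\sqrt n)$. Put $\varsigma(\xi)=\frac\lambda U\sum_{J_1}\xi_j$. One can choose $|J_1|$ between $c\sqrt n$ and $\tilde O(\sqrt n)$ so that*
$$K_{\rm in}=\{\xi:\ |\xi|_\infty\le\varsigma(\xi)\log n,\ \ (L\xi)_j\ge\eta\,\varsigma(\xi)\text{ for all }j\}$$
*is regular and $\Lambda(K_{\rm in})\le|J_0|+\kappa/\lambda+o(\sqrt n)$.*

*Proof.* Let $\delta=1/\log n$. We define a law under which the $\xi_j$ are independent given $h$. On $J_0$, take $N(h_j,1)$ conditioned on $\xi_j\ge\delta$. Divide $J_1$ into stages $0\le r<U/\delta$, and put
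$$u_r=(r-1)\delta,\qquad\theta_r=\max\{\theta(u_r),\ \delta/U\}.$$
In stage $r$, take $N(h_j+\theta_r,1)$ conditioned on $\xi_j\ge-u_r$. Its mean $\mu_r$, averaged also over $h_j$, satisfies $\theta_r\le\mu_r=O(1)$. Give stage $r$ the length $\lceil\delta/(\lambda\mu_r)\rceil$. This fixes $|J_1|$ in the required range.

The $\xi_j$ are uniformly sub-Gaussian. So w.h.p. $\lambda\sum_{i<j}\xi_i\ge r\delta-\tilde O(n^{-1/4})$ throughout stage $r$. It follows that w.h.p. all $(L\xi)_j\ge\delta/2$, and also $\varsigma=1+o(1)$ and $|\xi|_\infty\le\frac12\log n$. Thus $K_{\rm in}$ contains the ball of radius $1/n$ about $\xi$. Since $K_{\rm in}\subset K_\sigma$ for $\sigma=I$, it is regular by (C1).

The log-likelihood ratio of this law to $N(h,I)$ is a sum of independent terms of bounded variance. Their mean is $\ell(-\delta)=1+o(1)$ on $J_0$. In stage $r$ it is
$$\theta_r\mu_r-\theta_r^2/2+\ell(u_r+\theta_r)\le\theta_r\mu_r .$$
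Since $\delta\sum_r\theta_r\to\kappa$, the log-likelihood ratio is w.h.p. at most $|J_0|+\kappa/\lambda+o(\sqrt n)$. A change of measure gives the same bound for $-\log\gamma(K_{\rm in}-h)$ w.h.p. By (A3), it also holds for $\Lambda(K_{\rm in})$. ∎

**From points to Gaussian coordinates.** Let $W=\{T+1,\dots,T+n\}$. Given $w\in\mathbb R^W$, define $\xi\in\mathbb R^W$ by the triangular system
$$w_j=d_j\xi_j+\sum_{i\in W:\ j\in S_i}\lambda_i\xi_i+\sum_{i\in W:\ j\in R_i}\beta_{ij}\xi_i .\tag{C2}$$
Let $E$ be spanned by the vectors $\sum_{j\in S_i\setminus W}z_j$ and $z_j$, $j\in R_i\setminus W$, as $i$ ranges over $W$. It is determined by $z_1,\dots,z_T$ and has dimension at most $k+3$. By (1),
$$n^{-1/2}\sum_W\xi_ig_i-\sum_Ww_jz_j\in E.\tag{C3}$$

**Proof of part 1.** We choose $J\subset W$, with at most one *free* index, and number $J_1$ backwards in time.

- Suppose $T<n$. Let $J_0$ consist of $\min(q,m)$ initial indices in $W$, together with the free index $n+1$ if $T\ge1$. Let $J_1$ be the last $m$ indices of $W$ if $q<m$, and empty otherwise.
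- Suppose $T\ge n$, and put $r=T\bmod n$. Take $J_0=\emptyset$. If $r=0$ or $r\ge2m$, let $J_1$ be the last $m$ indices of $W$. Otherwise let $J_1$ be the $m$ consecutive indices ending with the first index of the newest sweep, and let that index be free.

In every case the indices of $J_1$ are settled, and the non-free rows $j\in J$ of (C2) involve only $\xi_J$. By Proposition 1, these rows differ from those of $L$ by a matrix with absolute column sums $\tilde O(n^{-1/4})$. Since $|\xi_J|_1\le2|L\xi_J|_1$, we obtain
$$w_j\ge0\text{ for all non-free }j\in J\quad\Longrightarrow\quad\xi_J\in K_\sigma ,\tag{C4}$$
where $\sigma$ records the sign of the free coordinate.

Project onto the orthogonal complement of $E+\operatorname{span}(g_i:i\in W\setminus J)$. The columns $g_i$, $i\in J$, become a standard Gaussian matrix $G'$ of size $(M-\dim E)\times M$. By (C3) and (C4), the projection of $C(B_T)$ lies in the union of at most two cones $G'K_\sigma$. Theorem 2 and Lemma 1 complete the proof. ∎

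**Proof of part 2.** Let $J_0$ be the $q$ initial indices of $W$. Let $J_1$ be a final segment of $W$ of the length given by Lemma 2, with $U$ to be chosen. Put $I=W\setminus J$.

Let $G$ have columns $g_i$, $i\in W$, and let $\Pi$ project onto the orthogonal complement of the columns in $I$. For $x\in\mathbb R^n$ put $\zeta=G^{-1}x$, so that $\zeta_J=(\Pi G_J)^{-1}\Pi x$. By Theorem 2 and Lemma 2, the cone $\mathcal A=\{x:\zeta_J\in K_{\rm in}\}$ satisfies
$$\gamma(\mathcal A)\ge\exp(-q-\kappa/\lambda-o(\sqrt n))\quad\text{w.o.p.}$$
We show that w.h.p. all but a fraction $o(1)$ of $\mathcal A$ lies in $C(B_T)$. Take $x$ standard Gaussian and independent of everything else. Write $\varsigma=\varsigma(\zeta_J)$ and
$$\|\zeta\|_*=|\zeta|_\infty+\lambda\max_j\Big|\sum_{i\in I,\ i>j}\zeta_i\Big| .$$

*The coordinates in $I$.* Given $G_I$, $\Pi G_J$ and $\Pi x$, the vector $\zeta_I$ is centred Gaussian with covariance $(1+|\zeta_J|^2)(G_I^\top G_I)^{-1}$. For fixed $e$, the number $e^\top(G_I^\top G_I)^{-1}e$ has the law of $|e|^2/\chi^2_{M+1}$. The linear forms defining $\|\cdot\|_*$ have $|e|=O(1)$.

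On $\mathcal A$ we have $|\zeta_J|^2\le M\varsigma^2\log^2n$. Membership in $\mathcal A$ depends only on the direction of $\Pi x$, so $|\zeta_J|\ge|\Pi x|/\|\Pi G_J\|\ge c$ on all but a fraction $o(1)$ of it. By Gaussian tails and Markov's inequality, w.h.p. all but a fraction $o(1)$ of $\mathcal A$ satisfies
$$\|\zeta\|_*\le\varsigma\log^3n,\qquad n^{-3}\le|\zeta|_\infty\le n^3 .$$
The second statement uses $\|G\|,\|G^{-1}\|\le n$.

*The discarded initial points.* Write $x/\sqrt n=\sum_Ww_jz_j$ and let $\xi$ solve (C2). With $s'=z_2+\dots+z_T$, equation (1) gives
$$\xi=\zeta+\sqrt n\,\lambda_{n+1}\xi_{n+1}\,G^{-1}s' .$$
The vector $s'$ is independent of $G$. So $G^{-1}s'$ has uniform direction and length distributed as $|s'|/|N(0,1)|$. Hence $\|G^{-1}s'\|_*\le\log n$ w.h.p. Since $\sqrt n\lambda_{n+1}=O(\rho)$, we get $\|\xi-\zeta\|_*=\tilde O(n^{-1/4})\varsigma$.

*The fluctuations of $\lambda_i$.* Condition on $x$ and on all randomness other than the $\nu_i$. Then $w$ is fixed, and $\xi_i$ depends only on the $\nu_l$ with $l>i$. As $j$ decreases, the sums
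$$\sum_{i>j,\ i\text{ settled}}\frac{\nu_i\xi_i}{\sqrt n\,|s_i|}$$
form a martingale with conditionally Gaussian increments. Its total conditional variance is $O(\rho^2|\xi|_\infty^2)$.

Apply the exponential martingale inequality, with a union bound over dyadic values of $|\xi|_\infty$ in $[n^{-4},n^4]$. Within this range, the set of $x$ for which some sum exceeds $|\xi|_\infty\log n$ has expected measure at most $e^{-c\sqrt n\log^2n}$. W.h.p. this set is negligible compared with $\mathcal A$.

*The signs.* Take $x\in\mathcal A$ outside these exceptional sets. For $j\in J$, equations (2) and (C2) give
$$w_j=(L\zeta_J)_j+\tilde O(n^{-1/4})\varsigma>0 .$$
For $j\in I$, the indices in $J_1$ contribute $(U+o(1))\varsigma$ to (C2). The settled indices in $I$ are controlled by (2), the bound on $\|\xi\|_*$ and the martingale estimate. The unsettled ones have $\sum|\lambda_i|=O(\log^2n)$. The terms involving $d_j$ and $\beta_{ij}$ total $O(|\xi|_\infty)$. Altogether
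$$w_j\ge(U-\log^{C}n)\,\varsigma$$
for a constant $C$ that does not depend on $U$. Choose $U=\log^{C+1}n$. Then $w\ge0$, so $x\in C(B_T)$. ∎

## Appendix D. Proof of Theorem 1

Fix $D$ and apply the preceding results up to index $n^{D+1}$. We compare the algorithm with the free run through three observations, each valid w.o.p.

**The two selection rules agree.** Suppose they have agreed before step $i$, and that the next point $z_i$ of the free run has not been deleted. By (B1) and a union bound, every unchosen point has $\langle x,u_i\rangle\le\rho(1+O(\varepsilon))$. By (B8), every former basis point has $\langle x,u_i\rangle=o(\rho)$. Since $\rho\varepsilon|s_i|=o(1)$, the maximum of $|\langle x,s_i\rangle-1|$ equals $1+a_i|s_i|$ and is attained at $z_i$.

**Former basis points do not stop the algorithm.** Suppose $-z_l=\sum_Ww_jz_j$ with $w\ge0$ and $l\le T$. Repeat the proof of Proposition 2, part 1, with $z_l$ added to $E$. It gives $\xi_J\in K_\sigma\cap\ker G'$, so $\xi_J=0$ by Theorem 2. Then $w_j=0$ for all non-free $j\in J$. This is impossible, since almost surely any $n$ data points are linearly independent.

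**Small cones are empty.** Given $z_1,\dots,z_{T+n}$, the expected number of unchosen points in $C(B_T)\cup C^-(B_T)$ is at most $4N\Omega_T$. So as long as $N\Omega_T\le e^{-c\sqrt n}$, the algorithm follows the free run and neither stops nor deletes an unchosen point.

**Below the threshold.** If $\alpha<\alpha_c$, Proposition 2 gives
$$\log(N\Omega_T)\le(\alpha-\alpha_c^2/\alpha+o(1))\sqrt n\le-c\sqrt n$$
for all $T\le n^D$. This proves part 2.

**Above the threshold.** Let $b=\alpha-\alpha_c^2/\alpha>0$. For a small fixed $\delta>0$ put
$$T_-=n-\lfloor(b+\delta)\sqrt n\rfloor,\qquad T_+=n-\lfloor(b-\delta)\sqrt n\rfloor .$$
The argument just given shows that w.o.p. $\tau>T_-$, and that no unchosen point is deleted up to time $T_-$.

We next show that later deletions do not change the run before $T_+$. Suppose $z_l\in C(B_T)$ with $T>T_-$ and $T+n<l\le T_++n$. This is a linear relation among $z_{T+1},\dots,z_l$ with nonnegative coefficients on the initial points.

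Apply (C2)–(C4) to this longer window. Take $J_1=\emptyset$, and let $J_0$ consist of the initial indices and the free index $n+1$. Here $E$ is a line. We get $\xi_J\in K_\sigma\cap\ker G'$, where $M\ge(b-\delta)\sqrt n$ and $\ker G'$ is a uniformly random subspace of dimension at most $2\delta\sqrt n+2$.

By [17, Theorem I and Proposition 2.4], a uniformly random subspace of $\mathbb R^M$ of dimension at most $\mathbb E\operatorname{dist}(h,K)^2-x\sqrt M$ meets a closed convex cone $K$ nontrivially with probability at most $4e^{-x^2/8}$. By (C1), $\mathbb E\operatorname{dist}(h,K_\sigma)^2\ge M/36$. So for small $\delta$ we have $\xi_J=0$ w.o.p., which again contradicts linear independence. The algorithm therefore follows the free run until time $\min(\tau,T_+)$.

Finally, consider the points of the sphere that lie in $C(B_T)\cup C^-(B_T)$ for some $T\le T_+$. Let $\mathcal N$ be the set of those that lie in the negative cone at the first such time. The map $x\mapsto-x$ exchanges $\mathcal N$ with the rest of this union, so $\mathcal N$ has measure at least $\Omega_{T_+}$. By Proposition 2, w.h.p.
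$$N\Omega_{T_+}\ge e^{(\delta-o(1))\sqrt n}.$$
By (B1), the points still unchosen at time $T_+$ are independent and uniform off a set of measure $n^{O(1)}/N$. So w.h.p. one of them lies in $\mathcal N$. It enters a negative cone before it can be deleted, and hence $\tau\le T_+$. Letting $\delta\to0$ proves part 1. ∎
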